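\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cl}{\mathscr{C}}
\newcommand{\Sy}{\mathscr{S}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Np}{\mathcal{N}_p}
\newcommand{\Nb}{\overline{\mathcal{N}}_p}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{Cluster synchronization in $L^p$ norms:\\ The exact dimension-free contraction criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contraction tests for cluster synchronization subtract a multiple $\theta_rD$ of the diffusion matrix from the Jacobian of each cluster and require the result to have uniformly negative logarithmic norm. Aminzare, Dey, Davison and Leonard gave one valid choice of the shifts $\theta_r$ for undirected graphs and weighted $L^2$ norms. We determine all shifts that are valid in every state dimension, for every directed or undirected network with cluster-input-equivalence and every $1\le p\le\infty$. The criterion involves only the Laplacian and a class of seminorms obtained by attaching auxiliary nodes to the clusters. When it holds, the test gives exponential cluster synchronization in diagonally weighted $L^p$ norms on products of intervals, and on arbitrary convex sets if $p=2$ or $\infty$. When it fails, there are smooth autonomous node dynamics, in some finite dimension, that pass the test while the network has a stable unsynchronized equilibrium. The criterion reduces to linear matrix inequalities for $p=2$ and to finite systems of linear inequalities for $p=1,\infty$. For $p=\infty$ it is expressed by an optimal Markovian coupling of two random walks. An example with $p=4/3$ shows that the auxiliary nodes cannot be omitted.
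\end{abstract}

\section{Introduction}

Networks of neurons, cells and engineered oscillators often contain several types of units. Such a network need not synchronize as a whole, but the units of each type may still approach a common trajectory. This behavior is known as cluster synchronization. The corresponding manifold is invariant when nodes of the same type receive the same total input weight from each other cluster \cite{Belykh,Schaub}, and the question is then how much coupling makes it globally attracting.

Contraction theory \cite{LS,Soderlind} answers this question by tests that separate the node dynamics from the graph. For identical nodes on an undirected graph, Arcak \cite{Arcak} showed that it suffices for $J_F-\lambda^{(2)}D$ to be contractive in a suitable weighted $L^2$ norm. Here $J_F$ is the Jacobian of a node, $D$ is the diffusion matrix and $\lambda^{(2)}$ is the algebraic connectivity. Aminzare, Dey, Davison and Leonard \cite{ADDL} extended this test to clusters, with a different shift in place of $\lambda^{(2)}$ for each cluster. Other Euclidean conditions use the full transverse part of the Laplacian. These include the results of Pham and Slotine \cite{PS} and of Lu, Liu and Chen \cite{LLC} for clusters, and the matrix inequality of Wu and Chua \cite{WuChua,Wu} for identical nodes on directed graphs.

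Less is known for other norms, although some biochemical models are contractive in a diagonally weighted $L^1$ norm and in no diagonally weighted $L^2$ norm. Aminzare and Sontag \cite{AS13,AS14} proved $L^p$ tests for paths, complete graphs, stars and Cartesian products, and left general graphs as an open problem. Jafarpour, Cisneros-Velarde and Bullo \cite{JCB} proposed a test for general undirected graphs based on $\lambda^{(2)}$ and mixed norms. As Example~\ref{ex:petersen} shows, however, the inequality $\sup\mu_\infty[J_F]<\lambda^{(2)}$ alone does not imply global synchronization.

In this paper we find, for each network and each $p\in[1,\infty]$, the set of all shifts for which the $L^p$ test is valid in every state dimension. The main contribution is the converse statement: if no Lyapunov function from an explicit class certifies the shifts, then some smooth system that passes the test has a stable unsynchronized equilibrium. The difficulty for $p\ne2,\infty$ is that a nonexpansive map on a finite subset of $(\R^n,\|\cdot\|_p)$ need not have a nonexpansive extension to the whole space. A contractive vector field therefore constrains the nodes by more than their pairwise distances. Our Lyapunov functions record the extra constraints through auxiliary nodes.

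Section~\ref{sec:review} fixes the setting and recalls the theorem of \cite{ADDL}. Section~\ref{sec:main} states and proves the exact criterion. Section~\ref{sec:reduction} reduces it to finite problems for $p=1,2,\infty$. Section~\ref{sec:application} treats FitzHugh--Nagumo networks and computes several thresholds.

\section{Contraction Theory: Review}\label{sec:review}

\begin{definition}[Logarithmic norm]
The logarithmic norm of a matrix $A$ with respect to a norm $\|\cdot\|$ is $\mu[A]=\lim_{h\to0^+}(\|I+hA\|-1)/h$. We write $\mu_p$ for the $L^p$ norm and $\mu_{p,P}$ for the norm $x\mapsto\|Px\|_p$.
\end{definition}

Let $\alpha(A)$ be the largest real part of an eigenvalue of $A$. We use the following standard facts \cite{Soderlind}. The function $\mu$ is convex and positively homogeneous, and $\mu[A+aI]=\mu[A]+a$. For all $h>0$,
\begin{equation}\label{eq:facts}
\alpha(A)\le\mu[A]\le(\|I+hA\|-1)/h .
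\end{equation}
Finally, $\mu[A]\le a$ if and only if $\|e^{tA}\|\le e^{at}$ for all $t\ge0$.

Consider $N$ nodes partitioned into nonempty clusters $\Cl_1,\dots,\Cl_K$, with $K<N$, and the dynamics
\begin{equation}\label{eq:net}
\dot X^i=F_r(X^i,t)+\sum_{j\ne i}\gamma^{ij}D(X^j-X^i),\qquad i\in\Cl_r .
\end{equation}
Each $F_r\colon V\times[0,\infty)\to\R^n$ is continuous, and continuously differentiable in its first variable, where $V\subset\R^n$ is convex. The matrix $D=\diag(d_1,\dots,d_n)$ is nonzero, with $d_k\ge0$. The weights $\gamma^{ij}\ge0$ need not be symmetric. The Laplacian is given by $(\La f)_i=\sum_j\gamma^{ij}(f_i-f_j)$.

Let $\Sy\subset\R^N$ be the space of vectors that are constant on each cluster. For $X=(X^1,\dots,X^N)$, we call $x_k=(X^1_k,\dots,X^N_k)\in\R^N$ the $k$th \emph{component} of $X$. The state $X$ is \emph{synchronized} if all its components lie in $\Sy$. For an $N\times N$ matrix $A$ we abbreviate $(A\otimes I_n)X$ to $AX$.

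\begin{assumption}[Cluster-input-equivalence]\label{ass}
For $r\ne s$, the sum $\sum_{j\in\Cl_s}\gamma^{ij}$ is the same for all $i\in\Cl_r$. Equivalently, $\La\Sy\subset\Sy$.
\end{assumption}

This assumption is in force throughout. For an undirected graph, let $\lambda^{(2)}_{\Cl_r}$ be the algebraic connectivity of the subgraph induced by $\Cl_r$. Let $\bar\lambda^{(2)}$ be that of the graph on all $N$ nodes formed by the edges between clusters.

\begin{proposition}[Theorem 1 of \cite{ADDL}]\label{prop:ADDL}
Let the graph be undirected, with $|\Cl_r|\ge2$ for all $r$. Let $P$ be positive definite with $P^2D+DP^2\succeq0$, and put
\[
c=\max_r\sup_{(x,t)}\mu_{2,P}\big[J_{F_r}(x,t)-(\lambda^{(2)}_{\Cl_r}+\bar\lambda^{(2)})D\big].
\]
Along any solution that remains in $V^N$, the $P$-weighted Euclidean distance to the set of synchronized states is at most $e^{ct}$ times its initial value.
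\end{proposition}

\section{Main Result: The Exact Criterion}\label{sec:main}

We first introduce the seminorms from which the Lyapunov functions are built.

\begin{definition}[Network seminorm]\label{def:seminorm}
Enlarge the clusters to disjoint finite sets $H_r\supset\Cl_r$, whose new elements are called \emph{auxiliary nodes}. Give each unordered pair $\{a,b\}$ of distinct nodes in a common $H_r$ a weight $w_{ab}\ge0$. For $f\in\R^N$ put
\begin{equation}\label{eq:nu}
\nu(f)=\min_{\hat f}\big\|\big(w_{ab}|\hat f_a-\hat f_b|\big)_{\{a,b\}}\big\|_p ,
\end{equation}
where $\hat f$ ranges over the extensions of $f$ to the auxiliary nodes. We denote the set of all such $\nu$ by $\Np$, and its closure under pointwise convergence by $\Nb$.
\end{definition}

The weights $w_{ab}$ are free parameters, unrelated to the $\gamma^{ij}$. Truncating $\hat f$ on $H_r$ to the interval $[\min_{\Cl_r}f,\max_{\Cl_r}f]$ increases no difference. Hence the minimum is attained by an extension with values in these intervals. Each $\nu\in\Nb$ is a seminorm that vanishes on $\Sy$. Recall that pointwise convergence of seminorms on $\R^N$ is uniform on bounded sets.

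We call $\nu$ \emph{proper} if its kernel is exactly $\Sy$. It is then a norm on $\R^N/\Sy$, so any matrix $B$ with $B\Sy\subset\Sy$ has an operator norm $\|B\|_\nu$ and a logarithmic norm $\mu_\nu[B]$ on that space. Define
\begin{equation}\label{eq:rho}
\rho_p[B]=\inf\{\mu_\nu[B]:\nu\in\Np\text{ proper}\},\qquad \kappa_p=-\rho_p[-\La].
\end{equation}
By \eqref{eq:facts}, $\rho_p[B]\ge\alpha_\perp(B)$, where $\alpha_\perp(B)$ is the largest real part of an eigenvalue of $B$ on $\R^N/\Sy$.

\begin{theorem}\label{thm:main}
Consider Equation~\eqref{eq:net} under Assumption~\ref{ass}. Let $1\le p\le\infty$ and $\theta\in\R^K$, and let $\Theta$ be the diagonal matrix with $\Theta_{ii}=\theta_r$ for $i\in\Cl_r$.
\begin{enumerate}
\item[(a)] Suppose that $\rho_p[\Theta-\La]\le0$. Let $V$ be a product of intervals, bounded or not; if $p\in\{2,\infty\}$, $V$ may be any convex set. Let $P_1,\dots,P_K$ be positive diagonal matrices such that $P_rD$ does not depend on $r$, and assume that
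\begin{equation}\label{eq:c}
c:=\max_r\sup_{(x,t)\in V\times[0,\infty)}\mu_{p,P_r}[J_{F_r}(x,t)-\theta_rD]<\infty .
\end{equation}
Put $\Delta(X)=\max_r\max_{i,j\in\Cl_r}\|P_r(X^i-X^j)\|_p$. For each $\eps>0$ there is a constant $C$ such that every solution that remains in $V^N$ satisfies
\[
\Delta(X(t))\le Ce^{(c+\eps)t}\Delta(X(0)).
\]
The constant depends only on $\La$, the partition, $p$, $\theta$ and $\eps/\max_kd_k$. In particular, $c<0$ implies exponential cluster synchronization.

\item[(b)] Suppose that $\rho_p[\Theta-\La]>0$. Then there are an integer $n$ and smooth, globally Lipschitz, autonomous vector fields $F_1,\dots,F_K$ on $\R^n$ such that
\[
\max_r\sup_{x\in\R^n}\mu_p[J_{F_r}(x)-\theta_rI]<0,
\]
while Equation~\eqref{eq:net} with $D=I$ has an exponentially stable equilibrium that is not synchronized.
\end{enumerate}
\end{theorem}

\begin{remark}
Thus the test $c<0$ is valid for all node dynamics in all dimensions if and only if $\rho_p[\Theta-\La]\le0$. The largest valid shift common to all clusters is $\kappa_p$. Proposition~\ref{prop:ADDL} identifies one point of the valid set, for $p=2$ and undirected graphs; Corollary~\ref{cor:undirected} recovers it, including non-diagonal $P$. For a prescribed dimension, or a particular model, we claim only sufficiency.
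\end{remark}

The proof uses three lemmas. The $p$th powers of network seminorms are known in analysis on fractals as traces of $p$-energies. Their limits, and the treatment of degenerate limits through invariant partitions, appear in \cite{CGQ}, following Sabot \cite{Sabot} for $p=2$. The separation argument that we use to extend Lipschitz maps follows Ball \cite{Ball}; see also \cite{MM}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] $\Np$ and $\Nb$ are closed under nonnegative multiples and under $(\nu_1,\nu_2)\mapsto\|(\nu_1,\nu_2)\|_p$.
\item[(ii)] The kernel of any $\nu\in\Nb$ is the space of vectors that are constant on the blocks of some partition refining the clusters.
\item[(iii)] If $p\in\{2,\infty\}$, every $\nu\in\Np$ can be represented without auxiliary nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For multiples, scale the weights. For the second operation, take disjoint sets of auxiliary nodes, and give each pair of original nodes the $L^p$ norm of its two weights. Both operations pass to limits.

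(ii) The inequality $\nu(|f|)\le\nu(f)$ holds in $\Np$, hence in $\Nb$. So $\ker\nu$ is a subspace that contains $\Sy$ and is closed under absolute values. Let $g^1,\dots,g^m$ be a basis of it, and put $i$ and $j$ in the same block if $g^k_i=g^k_j$ for all $k$. For large $M$, the positive part of $\one-M\sum_k|g^k-g^k_i\one|$ is the indicator of the block of $i$, and it lies in $\ker\nu$.

(iii) Eliminate the auxiliary nodes one at a time. If a node with value $z$ is joined to nodes $b$ by weights $w_b>0$, then
\begin{align*}
\min_z\sum_bw_b^2(z-f_b)^2&=\sum_{b<b'}\frac{w_b^2w_{b'}^2}{\sum_aw_a^2}(f_b-f_{b'})^2,\\
\min_z\max_bw_b|z-f_b|&=\max_{b<b'}\frac{w_bw_{b'}}{w_b+w_{b'}}|f_b-f_{b'}| .
\end{align*}
The second identity holds because pairwise intersecting intervals have a common point.
\end{proof}

Below, a map is \emph{nonexpansive} if it is $1$-Lipschitz for $\|\cdot\|_p$.

\begin{lemma}\label{lem:alternative}
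Let $R$ be an $N\times N$ matrix with $R\Sy\subset\Sy$. Suppose that no nonzero $\nu\in\Nb$ satisfies $\nu(Rf)\le\nu(f)$ for all $f$. Then there are $n$, a state $Y\in(\R^n)^N$ and nonexpansive maps $T_r\colon\R^n\to\R^n$ such that $X=RY$ is not synchronized and $T_r(X^i)=Y^i$ for all $r$ and all $i\in\Cl_r$.
\end{lemma}

\begin{proof}
\emph{The case $p<\infty$.} Let $e_1,\dots,e_N$ be the standard basis, and put
\[
\mathcal B=\Big\{\nu^p:\nu\in\Nb,\ \sum_i\nu(e_i)^p=1\Big\}.
\]
This set is nonempty because $K<N$, and convex by Lemma~\ref{lem:basic}(i). Its seminorms satisfy $\nu\le\|\cdot\|_1$, so it is compact by the Arzel\`a--Ascoli theorem. By hypothesis, the open sets $\{E\in\mathcal B:E(Rf)>E(f)\}$, $f\in\R^N$, cover $\mathcal B$. Take a finite subcover, given by $f^1,\dots,f^n$.

The image of $\mathcal B$ under $E\mapsto(E(Rf^k)-E(f^k))_k$ is compact, convex and disjoint from $(-\infty,0]^n$. By strict separation, there are $\beta_k\ge0$ with $\sum_k\beta_k(E(Rf^k)-E(f^k))>0$ on $\mathcal B$. Let $Y$ have components $y_k=\beta_k^{1/p}f^k$, and let $X=RY$. Then
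\begin{equation}\label{eq:dominate}
\sum_k\nu(y_k)^p<\sum_k\nu(x_k)^p\qquad\text{for all nonzero }\nu\in\Nb .
\end{equation}
In particular, $X$ is not synchronized.

Fix $r$ and a finite set $W\subset\R^n$. Regard the points of $W$ as auxiliary nodes, so that $H_r=\Cl_r\sqcup W$, and extend $X$ by $\hat X^a=a$ for $a\in W$. Let $\mathcal U$ be the set of arrays $(u_{ab})$ for which some extension $\hat Y$ of $Y$ satisfies $\|\hat Y^a-\hat Y^b\|_p^p\le u_{ab}$ for all pairs in $H_r$. This set is nonempty and convex, and it is preserved by increasing any entry. It is closed, since bounded arrays give bounded extensions.

We claim that $\mathcal U$ contains the array $(\|\hat X^a-\hat X^b\|_p^p)$. Otherwise a linear functional strictly separates the two. Its coefficients must be nonnegative, so we may write them as $w_{ab}^p$. Let $\nu\in\Np$ have these weights $w_{ab}$ on $H_r$ and zero weights elsewhere. Then
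\[
\sum_k\nu(x_k)^p\le\sum_{\{a,b\}}w_{ab}^p\|\hat X^a-\hat X^b\|_p^p
<\min_{\hat Y}\sum_{\{a,b\}}w_{ab}^p\|\hat Y^a-\hat Y^b\|_p^p=\sum_k\nu(y_k)^p ,
\]
because the minimization splits over the components. This is impossible if $\nu=0$, and contradicts \eqref{eq:dominate} otherwise.

Hence $X^i\mapsto Y^i$, $i\in\Cl_r$, is well defined and extends nonexpansively to any finite set of further points. A diagonal argument gives a nonexpansive extension to a countable dense set, and continuity gives $T_r$.

\emph{The case $p=\infty$.} For a nonnegative array $\ell=(\ell_{ij})$, indexed by unordered pairs within clusters, put
\[
\Gamma(\ell)_{ij}=\max\{(Rf)_i-(Rf)_j:\ |f_a-f_b|\le\ell_{ab}\text{ for all such pairs }\{a,b\}\}.
\]
This linear program is feasible, and it is bounded because $R\Sy\subset\Sy$. Its value is nonnegative and symmetric in $i,j$. By duality it is a minimum of finitely many linear functions of $\ell$, so $\Gamma$ is continuous.

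For $\eps>0$, apply Brouwer's theorem to $\ell\mapsto(\Gamma(\ell)+\eps\one)/\|\Gamma(\ell)+\eps\one\|_1$ on the unit simplex. We obtain a positive $\ell$ and $\sigma>0$ with $\Gamma(\ell)+\eps\one=\sigma\ell$. The seminorm $\nu(f)=\max|f_i-f_j|/\ell_{ij}$ satisfies $\nu(Rf)\le\sigma\nu(f)$, so $\sigma>1$ by hypothesis. Letting $\eps\to0$ along a subsequence gives $\ell$ in the simplex with $\Gamma(\ell)\ge\ell$.

Take as components of $Y$ one maximizer for each entry of $\Gamma(\ell)$, and let $X=RY$. For $i\neq j$ in a common cluster,
\[
\|Y^i-Y^j\|_\infty\le\ell_{ij}\le\Gamma(\ell)_{ij}\le\|X^i-X^j\|_\infty .
\]
Since $\ell\ne0$, $X$ is not synchronized. McShane's formula $T_r(x)_k=\min_{i\in\Cl_r}(Y^i_k+\|x-X^i\|_\infty)$ gives the required maps.
\end{proof}

Lemma~\ref{lem:alternative} needs a hypothesis on all nonzero seminorms, whereas $\rho_p$ involves only proper ones. The next lemma closes this gap by passing to a quotient network.

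\begin{lemma}\label{lem:key}
Let $B$ be any matrix with $B\Sy\subset\Sy$ and $\rho_p[B]>0$. There is $\delta>0$ with the following property. For every sufficiently small $h>0$, there are $n$, an unsynchronized $X\in(\R^n)^N$ and nonexpansive maps $T_r\colon\R^n\to\R^n$ such that
\begin{equation}\label{eq:T}
T_r(X^i)=X^i-h\big((B-\delta I)X\big)^i\qquad\text{for all $r$ and all }i\in\Cl_r .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $N$. Put $\delta=\rho_p[B]/2$ and $A=B-\delta I$, so that $\rho_p[A]=\delta$.

\emph{Case 1: no nonzero $\nu\in\Nb$ satisfies $\nu(e^{tA}f)\le\nu(f)$ for all $f$ and all $t\ge0$.} We claim that $R_h=(I-hA)^{-1}$ satisfies the hypothesis of Lemma~\ref{lem:alternative} for all small $h$. Otherwise, along a sequence $h\to0$, there are $\nu_h\in\Nb$ with $\max_i\nu_h(e_i)=1$ and $\nu_h(R_hf)\le\nu_h(f)$ for all $f$. A subsequence converges locally uniformly to a nonzero $\nu\in\Nb$. Since $R_h^{\lfloor t/h\rfloor}\to e^{tA}$, we get $\nu(e^{tA}f)\le\nu(f)$, which is excluded. Lemma~\ref{lem:alternative} now gives \eqref{eq:T}, because $Y=(I-hA)X$.

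\emph{Case 2: some nonzero $\nu_1\in\Nb$ has this property.} Then $\Sy'=\ker\nu_1$ is invariant under $e^{tA}$, and hence under $B$. By Lemma~\ref{lem:basic}(ii), it corresponds to a partition into $N'$ blocks that refines the clusters, with $K\le N'<N$. Select one node in each block, and let $\pi\colon\R^N\to\R^{N'}$ be restriction to the selected nodes. These nodes inherit a partition into $K$ clusters. Since $\pi$ is bijective on $\Sy'$, the relation $B'\pi f=\pi Bf$ for $f\in\Sy'$ defines a matrix $B'$. It preserves the vectors that are constant on clusters. Put $A'=B'-\delta I$.

We claim that $N'>K$ and $\rho_p[B']>0$. Suppose not. Then there is a network seminorm $\nu'$ on $\R^{N'}$, with kernel $\pi\Sy$, such that $\nu'(e^{tA'}g)\le\nu'(g)$ for all $g$ and $t\ge0$; if $N'=K$, take $\nu'=0$. The seminorm $\nu_2=\nu'\circ\pi$ belongs to $\Np$. The matrix $\pi A-A'\pi$ vanishes on $\ker\nu_1$, so $\nu'((\pi A-A'\pi)f)\le C\nu_1(f)$ for some $C$. The identity
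\[
\pi e^{tA}f=e^{tA'}\pi f+\int_0^te^{(t-s)A'}(\pi A-A'\pi)e^{sA}f\,ds
\]
then gives $\nu_2(e^{tA}f)\le\nu_2(f)+Ct\,\nu_1(f)$.

For $\eps>0$, the seminorm $\nu=\|(\nu_1,\eps\nu_2)\|_p\in\Nb$ is proper, and $\|e^{tA}\|_\nu\le1+C\eps t$. Choose $\eps$ with $C\eps<\delta$. Then $\mu_\nu[A]<\delta$, so $\|I+sA\|_\nu<1+s\delta$ for some $s>0$. Any $\tilde\nu\in\Np$ close enough to $\nu$ is proper and satisfies the same strict inequality. By \eqref{eq:facts}, $\mu_{\tilde\nu}[A]<\delta=\rho_p[A]$, a contradiction. This proves the claim. In particular, Case~2 cannot occur when $N=K+1$, which starts the induction.

Apply the induction hypothesis to $B'$, and replace $\delta$ by the constant it provides. Extend the resulting state to all $N$ nodes by making it constant on each block. Its components lie in $\Sy'$, which is invariant under $B$. So both sides of \eqref{eq:T} are constant on blocks, and the identity extends from the selected nodes to all nodes.
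\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.} Put $B=\Theta-\La$. Steps 1 and 2 prove (a), and Steps 3 and 4 prove (b).

\medskip\noindent\textbf{Step 1.} \emph{The Lyapunov function.} Replace $X^i$ by $P_rX^i$ for $i\in\Cl_r$. Each component with $d_k>0$ is multiplied by the same factor in every cluster, so the coupling term keeps its form. We may therefore assume that $P_r=I$, with $F_r$ defined on $V_r=P_rV$.

Choose a proper $\nu\in\Np$ with $\mu_\nu[B]\le\eps/\max_kd_k$. If $p\in\{2,\infty\}$, represent it without auxiliary nodes. Define the seminorm
\begin{equation}\label{eq:Psi}
\Psi(X)=\big\|(\nu(x_k))_k\big\|_p=\min_{\hat X}\big\|\big(w_{ab}\|\hat X^a-\hat X^b\|_p\big)_{\{a,b\}}\big\|_p .
\end{equation}
The two expressions agree because the $L^p$ norm of an array can be computed by rows or by columns. If $X^i\in V_r$ for all $i\in\Cl_r$ and all $r$, then some minimizer has $\hat X^a\in V_r$ for all $a\in H_r$. For products of intervals this follows by truncation, and for $p\in\{2,\infty\}$ there is nothing to prove.

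The seminorm $\nu$ is equivalent to the one with no auxiliary nodes and all weights equal to $1$. By \eqref{eq:Psi}, $\Psi$ is therefore equivalent to $\Delta$, with constants independent of $n$.

\medskip\noindent\textbf{Step 2.} \emph{Its decay.} Fix $t$ and write $\dot X=G(X)+(B\otimes D)X$, where $G(X)^i=G_r(X^i)$ for $i\in\Cl_r$ and $G_r(x)=F_r(x,t)-\theta_rDx$. Let $\hat X$ be a minimizer as in Step~1. For $a,b\in H_r$,
\[
G_r(\hat X^a)-G_r(\hat X^b)=J_{ab}(\hat X^a-\hat X^b),
\]
where $J_{ab}$ is the average of $J_{G_r}$ over the segment between the two points. By convexity, $\mu_p[J_{ab}]\le c$. The points $\hat X^a+hG_r(\hat X^a)$ form an extension of $X+hG(X)$. Hence, as $h\to0^+$,
\begin{equation}\label{eq:reaction}
\Psi(X+hG(X))\le\max_{a,b}\|I+hJ_{ab}\|_p\,\Psi(X)\le(1+hc+o(h))\Psi(X).
\end{equation}
The first expression in \eqref{eq:Psi} gives
\begin{equation}\label{eq:diffusion}
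\Psi(X+h(B\otimes D)X)\le\max_k\|I+hd_kB\|_\nu\,\Psi(X)\le(1+h\eps+o(h))\Psi(X).
\end{equation}
Now $X(t+h)=\frac12(X+2hG(X))+\frac12(X+2h(B\otimes D)X)+o(h)$. So the upper right Dini derivative of $\Psi(X(t))$ is at most $(c+\eps)\Psi(X(t))$. Gronwall's inequality proves (a).

\medskip\noindent\textbf{Step 3.} \emph{Flattening and smoothing the maps $T_r$.} Take $\delta,h,X,T_r$ from Lemma~\ref{lem:key}, with $h$ so small that $1/h>\alpha(B)$. Put $\eta=h\delta/2$ and fix $r$. Choose $\tau>0$ such that the closed $L^p$ balls of radius $\tau$ about the distinct points among $X^i$, $i\in\Cl_r$, are disjoint. Let $\chi(s)=\max\{0,1+\eta\log(s/\tau)\}$ for $0<s\le\tau$, and $\chi(0)=0$. Define
\[
\psi(X^i+u)=X^i+\chi(\|u\|_p)u\qquad\text{for }\|u\|_p\le\tau,
\]
and let $\psi$ be the identity elsewhere. This map is continuous, and constant near each $X^i$. For $0<\|v\|_p\le\|u\|_p\le\tau$,
\[
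\big\|\chi(\|u\|_p)u-\chi(\|v\|_p)v\big\|_p\le\|u-v\|_p+\eta\|v\|_p\log\frac{\|u\|_p}{\|v\|_p}\le(1+\eta)\|u-v\|_p .
\]
Splitting a segment where it enters and leaves the balls shows that $\psi$ is $(1+\eta)$-Lipschitz on $\R^n$. Convolve $T_r\circ\psi$ with a smooth probability density supported close to the origin. The result $\tilde T_r$ is smooth and $(1+\eta)$-Lipschitz, and it equals $T_r(X^i)$ in a neighborhood of each $X^i$, $i\in\Cl_r$.

\medskip\noindent\textbf{Step 4.} \emph{The vector fields.} Put
\[
F_r(x)=(\theta_r-\delta)x+\frac{\tilde T_r(x)-x}{h}.
\]
Then $\mu_p[J_{F_r}-\theta_rI]\le-\delta+\eta/h=-\delta/2$ everywhere. By \eqref{eq:T},
\[
F_r(X^i)=(\theta_r-\delta)X^i-\big((\Theta-\La-\delta I)X\big)^i=(\La X)^i .
\]
So the unsynchronized state $X$ is an equilibrium of \eqref{eq:net} with $D=I$. The Jacobian of the network at $X$ is $(B-(\delta+1/h)I)\otimes I_n$, which is Hurwitz by the choice of $h$. \qed

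\section{Reduction to Finite Problems}\label{sec:reduction}

Definition~\ref{def:seminorm} places no bound on the number of auxiliary nodes. For the three standard norms, we now reduce $\rho_p[B]$ to a finite problem. Throughout, $B=\Theta-\La$.

\subsection{The $L^2$ norm}

\begin{proposition}\label{prop:two}
We have $\rho_2[B]<a$ if and only if $U(B-aI)+(B-aI)^TU$ is negative definite on $\Sy^\perp$ for some $U=\diag(U_1,\dots,U_K)$, where $U_r$ is the Laplacian of a connected undirected weighted graph on $\Cl_r$. If $\La$ is symmetric, then $\rho_2[B]$ is the largest eigenvalue of $B$ on $\Sy^\perp$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:basic}(iii), the proper seminorms in $\mathcal N_2$ are exactly the functions $(f^TUf)^{1/2}$. This gives the first statement. For symmetric $\La$, take $U_r=I-\one\one^T/|\Cl_r|$. Then $U$ is the orthogonal projection onto $\Sy^\perp$, and it attains the lower bound $\alpha_\perp(B)$.
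\end{proof}

For $K=1$, this is the matrix inequality whose sufficiency is known from \cite{WuChua,Wu}. The condition of \cite{LLC} corresponds to equal shifts and a star with one auxiliary center in each cluster. For undirected graphs, the quadratic argument of \cite{Arcak,ADDL} also handles non-diagonal weights.

\begin{corollary}\label{cor:undirected}
Let $\La$ be symmetric, $V$ convex and $\rho_2[\Theta-\La]\le0$. Let $P_1,\dots,P_K$ be positive definite, with $M=P_r^2D$ independent of $r$ and $M+M^T\succeq0$. Define $c$ by \eqref{eq:c} with $p=2$, and let $\bar X_r$ be the mean state of $\Cl_r$. Then $\Phi=\sum_r\sum_{i\in\Cl_r}\|P_r(X^i-\bar X_r)\|_2^2$ satisfies $\Phi(t)\le e^{2ct}\Phi(0)$ along every solution that remains in $V^N$.
\end{corollary}

\begin{proof}
Write $\Phi=\sum_r|\Cl_r|^{-1}\sum_{\{i,j\}\subset\Cl_r}\|P_r(X^i-X^j)\|_2^2$, and let $U$ be the orthogonal projection onto $\Sy^\perp$. Splitting $\dot X$ as in Step~2 gives $\frac12\dot\Phi\le c\Phi+X^T(UB\otimes M)X$. The matrix $UB$ is symmetric and negative semidefinite. So the last term equals $\frac12X^T(UB\otimes(M+M^T))X\le0$.
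\end{proof}

For $f\in\Sy^\perp$, splitting the edges into those within and those between clusters gives $f^T\La f\ge\sum_r(\lambda^{(2)}_{\Cl_r}+\bar\lambda^{(2)})\sum_{i\in\Cl_r}f_i^2$. Hence Corollary~\ref{cor:undirected} contains Proposition~\ref{prop:ADDL}.

\subsection{The $L^\infty$ norm}

Let $\mathcal P$ be the set of ordered pairs of distinct nodes in a common cluster. Put $(\partial f)_{ij}=f_i-f_j$ for $(i,j)\in\mathcal P$. A \emph{coupling} assigns to each $(i,j)\in\mathcal P$ jump rates $q_{ij,kl}\ge0$ to the pairs $(k,l)\ne(i,j)$ in $\bigcup_s\Cl_s\times\Cl_s$, such that
\[
\sum_lq_{ij,kl}=\gamma^{ik}\quad(k\ne i),\qquad\sum_kq_{ij,kl}=\gamma^{jl}\quad(l\ne j).
\]
It describes two random walks on the network that always occupy a common cluster. Let $Q$ be their generator, killed when they meet. Thus $Q$ is indexed by $\mathcal P$, its off-diagonal entries are the $q_{ij,kl}$, and its diagonal entries are $-\sum_{(k,l)}q_{ij,kl}$, including the terms with $k=l$. Let $\Theta_{\mathcal P}$ be diagonal, with entry $\theta_r$ on the pairs in $\Cl_r$. The marginal conditions give
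\begin{equation}\label{eq:intertwine}
(Q+\Theta_{\mathcal P})\partial=\partial B .
\end{equation}
The link between couplings and contraction of Lipschitz seminorms is classical \cite{Chen,Ollivier}. Burdzy and Kendall \cite{BK} studied when the best coupling rate equals the spectral gap. We need the following version for clusters.

\begin{proposition}\label{prop:infty}
\begin{enumerate}
\item[(i)] For every $p$,
\[
\alpha_\perp(B)\le\rho_p[B]\le\rho_\infty[B]=\min_Q\alpha(Q+\Theta_{\mathcal P}),
\]
where the minimum is over all couplings.
\item[(ii)] $\rho_\infty[B]$ is the supremum of the numbers $a$ for which there are a nonzero symmetric array $\ell\ge0$ on $\mathcal P$ and vectors $f^{ij}\in\R^N$ such that, for all $(i,j)\in\mathcal P$,
\begin{equation}\label{eq:LP}
\partial f^{ij}\le\ell,\qquad(\partial f^{ij})_{ij}=\ell_{ij},\qquad(\partial Bf^{ij})_{ij}\ge a\ell_{ij}.
\end{equation}
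\end{enumerate}
\end{proposition}

For fixed $a$, with the normalization $\sum\ell_{ij}=1$, this is a linear feasibility problem of size polynomial in $N$.

\begin{proof}
(i) Let $Q$ be a coupling, $M=Q+\Theta_{\mathcal P}$ and $a>\alpha(M)$. The off-diagonal entries of $M$ are nonnegative. Hence $u=(aI-M)^{-1}\one$ and $v=(aI-M^T)^{-1}\one$ are positive, and for $t\geq0$ the nonnegative matrix $E=e^{t(M-aI)}$ satisfies $Eu\le u$ and $E^Tv\le v$. For $p<\infty$, H\"older's inequality gives
\[
|Eg|^p\le u^{p-1}E(u^{1-p}|g|^p),
\]
with entrywise powers and products. Multiplying by $vu^{1-p}$ and summing shows that $\|w\,Eg\|_p\le\|wg\|_p$ for $w=v^{1/p}u^{1/p-1}$. For $p=\infty$ the same holds with $w=1/u$. By \eqref{eq:intertwine}, the proper network seminorm $\nu(f)=\|w\,\partial f\|_p$ has $\mu_\nu[B]\le a$. Thus $\rho_p[B]\le\alpha(M)$.

Conversely, let $\nu\in\mathcal N_\infty$ be proper, and put $\ell_{ij}=\max\{f_i-f_j:\nu(f)\le1\}$. This is a metric on each cluster. By Lemma~\ref{lem:basic}(iii), $\nu(f)=\max_{\mathcal P}|f_i-f_j|/\ell_{ij}$. Choose $h>0$ so that $A=I-h\La$ is stochastic with diagonal entries above $1/2$.

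Fix $(i,j)\in\mathcal P$. By Assumption~\ref{ass}, rows $i$ and $j$ of $A$ give equal mass to each cluster. Apply Kantorovich duality in each cluster. This gives a joint distribution $\omega$ of the two rows, supported on $\bigcup_s\Cl_s\times\Cl_s$, and a vector $f$ with $\nu(f)\le1$, such that $f_k-f_l=\ell_{kl}$ whenever $\omega_{kl}>0$. Since $\omega_{ij}\ge A_{ii}+A_{jj}-1>0$, we have $f_i-f_j=\ell_{ij}$. The rates $q_{ij,kl}=\omega_{kl}/h$ satisfy the marginal conditions, and by \eqref{eq:intertwine},
\[
\big((Q+\Theta_{\mathcal P})\ell\big)_{ij}=(\partial Bf)_{ij}\le\mu_\nu[B]\,\ell_{ij}.
\]
The inequality follows from $\ell_{ij}+s(\partial Bf)_{ij}\le\|I+sB\|_\nu\ell_{ij}$ as $s\to0^+$. Doing this for every pair gives a coupling with $\alpha(Q+\Theta_{\mathcal P})\le\mu_\nu[B]$, because $\ell$ is positive. The couplings form a compact set, so the minimum is attained.

(ii) Suppose that \eqref{eq:LP} holds, and let $\nu(f)=\max w_{kl}|f_k-f_l|$ be proper. Choose $(i,j)$ maximizing $w_{ij}\ell_{ij}$. This maximum is positive, since otherwise every $f^{kl}$ would lie in $\Sy$ and $\ell$ would vanish. Then $\nu(f^{ij})=w_{ij}\ell_{ij}$ and $\nu((I+hB)f^{ij})\ge(1+ha)w_{ij}\ell_{ij}$ for $h>0$. So $\mu_\nu[B]\ge a$.

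Conversely, if $\rho_\infty[B]>a$, apply Lemma~\ref{lem:key} to $B-aI$. Put $\ell_{ij}=\|X^i-X^j\|_\infty$, and let $f^{ij}$ be a component of $X$ or $-X$ with $(\partial f^{ij})_{ij}=\ell_{ij}$. Since $T_r$ is nonexpansive, \eqref{eq:T} gives $(\partial Bf^{ij})_{ij}\ge(a+\delta)\ell_{ij}$.
\end{proof}

\begin{corollary}[Arbitrary norms]\label{cor:all}
Let $D=I$. The condition $\max_r\sup\mu[J_{F_r}-\theta_rI]<0$ implies cluster synchronization of the solutions remaining in $V^N$, for every norm in every dimension, if and only if $\rho_\infty[\Theta-\La]\le0$.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{thm:main}(b). For sufficiency, take $\nu\in\mathcal N_\infty$ as in Step~1 and put $\Psi(X)=\max w_{ij}\|X^i-X^j\|$. The proof of \eqref{eq:reaction} is unchanged. Also, $\Psi(X)$ is the supremum of $\nu(\xi(X^1),\dots,\xi(X^N))$ over linear functionals $\xi$ of norm one. This gives \eqref{eq:diffusion}, and Step~2 applies.
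\end{proof}

\subsection{The $L^1$ norm}

\begin{proposition}\label{prop:one}
For each $a$, the inequality $\rho_1[B]<a$ is equivalent to the feasibility of an explicit finite system of linear inequalities, some of them strict.
\end{proposition}

\begin{proof}
Let $\mathcal Z_r$ be the family of nonempty proper subsets of $\Cl_r$, and $\mathcal Z=\bigcup_r\mathcal Z_r$. Given $\nu\in\mathcal N_1$ and $Z\subset\Cl_r$, let $m(Z)$ be the least weight of a cut of $H_r$ that separates $Z$ from $\Cl_r\setminus Z$. Thus $m(\emptyset)=m(\Cl_r)=0$. We have
\begin{equation}\label{eq:coarea}
\nu(f)=\sum_r\int_\R m(\{i\in\Cl_r:f_i>t\})\,dt .
\end{equation}
Indeed, decomposing an extension into its level sets gives ``$\ge$''. Decomposing $f$ into its level sets, and using the triangle inequality and $\nu(\one_Z)\le m(Z)$, gives ``$\le$''.

It follows that $\nu$ is proper exactly when $m>0$ on $\mathcal Z$. In that case $\|A\|_\nu=\max_{Z\in\mathcal Z}\nu(A\one_Z)/m(Z)$ for any $A$ preserving $\Sy$. Fix $h>0$, depending only on $B$, such that for each $Z$ the order of the entries of $(I+sB)\one_Z$ is the same for all $0<s\le h$. By \eqref{eq:coarea}, $\nu((I+sB)\one_Z)$ is affine in $s\in[0,h]$. So $\nu$ is proper with $\mu_\nu[B]<a$ if and only if
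\begin{equation}\label{eq:L1}
m(Z)>0\quad\text{and}\quad\nu((I+hB)\one_Z)<(1+ha)\,m(Z)\qquad\text{for all }Z\in\mathcal Z .
\end{equation}

We now use the merging construction of \cite{HKNR}. Choose a minimum cut for each $Z\in\mathcal Z_r$, and merge the nodes of $H_r$ that none of these cuts separates. The chosen cuts keep their weights and no new cuts appear, so $m$ and $\nu$ are unchanged. Allowing isolated nodes, we may therefore take $H_r=\{0,1\}^{\mathcal Z_r}$, identify $i\in\Cl_r$ with $(\one_Z(i))_Z$, and require $\{b\in H_r:b_Z=1\}$ to be a minimum cut for $Z$. This requirement consists of finitely many linear inequalities in $w\ge0$. Under it, $m$ is linear in $w$. By \eqref{eq:coarea}, the inequalities \eqref{eq:L1} are then linear in $w$ as well.
\end{proof}

The number of unknowns is doubly exponential in the cluster size, so this reduction does not give an efficient algorithm.

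\section{Application to Heterogeneous FitzHugh--Nagumo Networks}\label{sec:application}

Consider, for $i\in\Cl_r$, the oscillators
\begin{equation}\label{eq:FN}
\dot y^i=y^i-\tfrac13(y^i)^3-a_r-z^i+I_r+\gamma\sum_j\gamma^{ij}(y^j-y^i),\qquad
\dot z^i=\epsilon_r(y^i-b_rz^i),
\end{equation}
with $\gamma,b_r,\epsilon_r>0$. For undirected graphs, the condition in \cite{ADDL} is $\gamma(\lambda^{(2)}_{\Cl_r}+\bar\lambda^{(2)})>1+\alpha_r$ for all $r$, where $\alpha_r\ge0$ accounts for differences between the time scales $\epsilon_r$. Cluster-dependent weights remove this term.

\begin{proposition}\label{prop:FN}
On any directed or undirected graph satisfying Assumption~\ref{ass}, Equation~\eqref{eq:FN} synchronizes in clusters exponentially if $\gamma\kappa_2>1$.
\end{proposition}

\begin{proof}
Here $D=\diag(\gamma,0)$. Take $\theta_r=\kappa_2$ and $P_r=\diag(1,\epsilon_r^{-1/2})$, so that $P_rD=D$. The symmetric part of $P_r(J_{F_r}-\kappa_2D)P_r^{-1}$ is $\diag(1-y^2-\gamma\kappa_2,\,-b_r\epsilon_r)$. Hence $c<0$, and Theorem~\ref{thm:main}(a) applies.
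\end{proof}

\subsection{Examples}

The first example applies Proposition~\ref{prop:FN}. The others compute $\kappa_p$ for non-Euclidean norms.

\begin{example}
Example~3 of \cite{ADDL} joins a complete graph and a star, each with $100$ nodes, by a matching of weight $0.25$. There $\lambda^{(2)}_{\Cl_1}=100$, $\lambda^{(2)}_{\Cl_2}=0.04$ and $\bar\lambda^{(2)}=0$, so the condition of \cite{ADDL} is $\gamma>25$. On $\Sy^\perp$, the Laplacian splits into blocks
\[
\begin{pmatrix}100.25&-0.25\\-0.25&\lambda+0.25\end{pmatrix},
\]
where $\lambda$ runs over the nonzero eigenvalues of the star. Thus $\kappa_2\approx0.2894$, and $\gamma\ge3.46$ suffices. In this undirected Euclidean case, the method of \cite{LLC} gives the same bound.
\end{example}

\begin{example}[Auxiliary nodes are needed]\label{ex:triangle}
Take the directed triangle $(\La f)_i=f_i-f_{i+1}$, $i\in\mathbb Z/3$, with $K=1$ and $p=4/3$. The matrix $B=\frac32I-\La$ generates the rotations of the plane $\R^3/\Sy$. Joining one auxiliary node to all three nodes with unit weights gives
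\[
\nu(f)=\min_z\|f-z\one\|_{4/3}=\max\{g^Tf:\ g^T\one=0,\ \|g\|_4\le1\}.
\]
When $g_1+g_2+g_3=0$, we have $\|g\|_4^4=\frac12\|g\|_2^4$. So $\nu$ is rotation invariant, $\mu_\nu[B]=0=\alpha_\perp(B)$, and $\kappa_{4/3}=3/2$.

Without auxiliary nodes, the inequality $\mu_\nu[B]\le a$ is linear in the numbers $w_{ij}^p$. Averaging over cyclic permutations shows that the seminorm $\nu_0$ with unit weights is optimal in this smaller class. If $\mu_{\nu_0}[B]\le0$, then $\nu_0$ is rotation invariant, since $e^{tB}$ is periodic on $\R^3/\Sy$. But $(1,0,-1)$ and $(\sqrt3,0,0)$ are at the same Euclidean distance from $\Sy$, and $\nu_0^{4/3}$ takes the different values $2+2^{4/3}$ and $2\cdot3^{2/3}$ on them. So seminorms without auxiliary nodes give a threshold strictly below $3/2$.
\end{example}

\begin{example}[A threshold for every $p$]
Take the undirected cycle on $\mathbb Z/6$ with unit weights, and let the clusters be the three pairs of opposite nodes. In the coordinates $u=(f_0-f_3,\,f_2-f_5,\,f_4-f_1)$, the Laplacian acts on $\R^6/\Sy$ as $I+\one\one^T$. The proper network seminorms are the diagonally weighted $L^p$ norms of $u$. For $1<p<\infty$, averaging as in Example~\ref{ex:triangle} shows that equal weights are optimal. With $\phi(s)=|s|^{p-1}\operatorname{sign}s$, this gives
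\[
\kappa_p=1+\min_{\|u\|_p=1}\Big(\sum_ru_r\Big)\Big(\sum_r\phi(u_r)\Big)
=\min_{\|u\|_p=1}\sum_{r<s}(u_r+u_s)\big(\phi(u_r)+\phi(u_s)\big)>0 .
\]
For $p\in\{1,\infty\}$, these logarithmic norms do not depend on the signs of off-diagonal entries. We may then replace $-I-\one\one^T$ by $\one\one^T-3I$. This matrix has eigenvalue $0$, and logarithmic norm $0$ for equal weights. Hence $\kappa_1=\kappa_\infty=0$. In these two norms no positive common shift is valid, however large the common edge weight is made.
\end{example}

\begin{example}[The Petersen graph]\label{ex:petersen}
Take unit weights and $K=1$, so that $\lambda^{(2)}=2$. We show that
\[
\kappa_\infty=\tfrac12(7-\sqrt{17})\approx1.44 .
\]
Let $s=(1+\sqrt{17})/4$ and $\kappa=4-2s$, so that $\kappa s=3s-2$. Put $\ell_{ij}=1$ for adjacent nodes and $\ell_{ij}=s$ for nonadjacent ones.

From an adjacent pair, let each walk jump onto the other at rate $1$, and pair the remaining jumps; these lead to nonadjacent pairs. From a nonadjacent pair, let both walks jump together to their common neighbor, and pair the remaining jumps along the two edges that join their other neighbors. This coupling has $Q\ell=-\kappa\ell$, so $\kappa_\infty\ge\kappa$.

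For the reverse bound we define the vectors in \eqref{eq:LP}. If $i,j$ are adjacent, let $f^{ij}$ equal $1/2$ at $i$ and $s/2$ at the other two neighbors of $i$. If they are not, let it equal $s/2$ at $i$ and $1/2$ at the two neighbors of $i$ not adjacent to $j$. In both cases use the opposite values at and around $j$, and $0$ elsewhere. Since the graph has no cycles of length $3$ or $4$, \eqref{eq:LP} holds with $B=-\La$ and $a=-\kappa$. So $\kappa_\infty=\kappa$. By Corollary~\ref{cor:all}, for $D=I$ this is the largest shift valid in all norms.
\end{example}

\section{Conclusion}

For a network with cluster-input-equivalence, the $L^p$ contraction test with shifts $\theta$ is valid in all state dimensions exactly when $\rho_p[\Theta-\La]\le0$. Here the norms are diagonally weighted and, for $p\ne2,\infty$, the state space is a product of intervals. Beyond this threshold, some smooth system that passes the test fails to synchronize from an open set of initial states. A better test must therefore use more information about the system, such as its dimension or its diffusion matrix. We have not determined the threshold for a fixed dimension, or for general convex state spaces when $p\ne2,\infty$. We also do not know how many auxiliary nodes are needed to approximate $\rho_p$ when $p\notin\{1,2,\infty\}$.

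\end{document}
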